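# Sparse partially functional autoregression with covariate feedback: a sharp logarithmic dependence on the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle inequality of Chen, Koch and Xu (2019) for the partially functional autoregressive (pFAR) model multiplies the sparse prediction rate by a restricted condition number $\rho$ of the design. We show that $\rho$ need only enter through an additive logarithm. The innovations are Gaussian, and the scalar covariates may react to past curves in any way. With $N$ curves, $s$ active elements and known innovation covariance, an estimator based on exhaustive search has in-sample prediction error on the Fourier sieve with leading term
$$(2\sigma^2H+s\varsigma^2\log\rho)/N .$$
Here $H$ is the code length of the two-layer support, $\sigma^2$ is the largest innovation variance, and $\varsigma^2$ is the innovation variance attached to one element. We prove that this is the asymptotic minimax risk over such covariates, including both constants, under conditions on growth and on the innovation spectrum. The main ones are a fixed lag order, a growing number of active groups, sparsity within groups and a vanishing risk.

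*Keywords:* Adaptive design; Functional time series; Minimax risk; Restricted eigenvalue; Two-layer sparsity.

## 1 Introduction

Daily curves of energy demand and supply are commonly predicted from their own history and from a long list of scalar indicators. Some of these indicators respond to the curves: a price quoted today may reflect the flow delivered yesterday. The regressors then depend on past innovations, and they are often nearly collinear. We determine how much accuracy these two features can cost when they occur together.

Functional autoregression goes back to Bosq (2000), and its convolutional form was studied by Liu et al. (2016). Chen et al. (2019) added high-dimensional scalar covariates and estimated the resulting pFAR model by the sparse group LASSO; see also Xu et al. (2022). For $s$ nonzero entries in a $P\times S$ matrix of Fourier coefficients, the prediction bound in their Theorem 3.1 is no smaller than
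$$128\,\frac{\sigma^2s\log(PS)}{N}\cdot\frac{U}{\kappa_1^2},\tag{1}$$
where $U$ is the largest diagonal entry of the Gram matrix and $\kappa_1$ is a restricted eigenvalue. The last factor diverges as the sieve grows, because the high-frequency scores of a curve are small. Related theory covers high-dimensional functional time series (Fang et al. 2022; Guo and Qiao 2023), regression with mixed predictors (Wang et al. 2022) and minimax prediction in functional autoregression (Mas and Roche 2026).

For a deterministic design, exhaustive model selection attains the sparse prediction rate with no condition number at all (Birgé and Massart 2001; Raskutti et al. 2011). The optimal rate under two-layer sparsity is known (Cai et al. 2022; Li et al. 2023). The leading constant 2 is known for ordinary sparsity and isotropic Gaussian designs (Su and Candès 2016; Guo et al. 2024).

For designs that depend on the past, upper bounds contain a log-determinant or a similar logarithm (Lai and Wei 1982; Abbasi-Yadkori et al. 2011, 2012; Gerchinovitz 2013). Lattimore (2023) and Khamaru et al. (2021) showed, up to constants and without sparsity, that such a logarithm can be unavoidable. To our knowledge, the exact risk of sparse regression under these designs has not been determined.

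This paper contains three results.

1. We bound the prediction error, the $\ell_1$ error and the size of the selected model, as Chen et al. (2019) do. The factor $U/\kappa_1^2$ in (1) becomes an additive logarithm, and the largest eigenvalue disappears from the size bound. This preliminary step combines known techniques.
2. We construct a second estimator whose prediction bound has leading constants 2 and 1 on the code length and the logarithm. It needs no stationarity, no mixing and no bound on the coefficients.
3. We prove a matching lower bound. A single feedback rule, known to the statistician, forces both costs in full and at the same time.

Both estimators search over all supports, so the results concern statistical accuracy and do not provide a fast algorithm.

Section 2 describes the model and the estimators. Section 3 states the theorems, and Section 4 concludes. All proofs are in the supplementary material that follows the conclusion.

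## 2 The pFAR model with feedback

### 2.1 The model

For $t=1,\dots,N$ and $\tau\in[0,1]$, let
$$Y_t(\tau)=\sum_{j=1}^p\int_0^1\beta_j(\tau-u)Y_{t-j}(u)\,du+\sum_{\ell=1}^d\gamma_\ell(\tau)z_{t-1,\ell}+\varepsilon_t(\tau).$$
The coefficient functions are square integrable, and each $\beta_j$ is extended periodically. The curves and covariates are adapted to a filtration $(\mathcal F_t)$, and the initial curves are $\mathcal F_0$-measurable. Nothing else is assumed about the covariates or the autoregressive roots.

### 2.2 Fourier expansion and two-layer sparsity

Keep the frequencies $k=0,\dots,k_N$ of the trigonometric basis, and put $S=2k_N+1$. Let $y_t,e_t\in\mathbb R^S$ hold the coefficients of $Y_t$ and $\varepsilon_t$. Let $\theta_0\in\mathbb R^Q$, with $Q=S(p+d)$, hold those of all $\beta_j$ and $\gamma_\ell$. Convolution does not mix frequencies, so the equation
$$y_t=X_t\theta_0+e_t$$
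is exact. The $S\times Q$ matrix $X_t$ is $\mathcal F_{t-1}$-measurable and block diagonal by frequency. We stack these objects over time into $y$, $X$ and $e$, and write $\|\cdot\|$ for the Euclidean norm.

**Condition C1.** The vector $e_t$ is independent of $\mathcal F_{t-1}$ and has law $N(0,\Sigma)$, with $\Sigma\preceq\sigma^2I$. The diagonal block of $\Sigma$ at frequency $k$ is at most $\sigma_k^2I$, where $0<\sigma_k\le\sigma$.

One may always take $\sigma_k=\sigma$. For a coordinate $i$ of $\theta_0$ at frequency $k$, write $\sigma_{(i)}=\sigma_k$.

Let $\mathcal J$ be a family of nonempty subsets of $\{1,\dots,Q\}$, with code lengths $H(J)$ satisfying $\sum_{J\in\mathcal J}e^{-H(J)}\le1$. Fix numbers $U\ge\kappa^2>0$ and put $\rho=U/\kappa^2$. Let $\Omega$ be the event that

- every column of $X$ has squared norm at most $NU$;
- $\|Xv\|^2\ge N\kappa^2\|v\|^2$ whenever $v$ is supported on a union of two members of $\mathcal J$.

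The complexity of a support is measured by
$$T(J)=\sum_{i\in J}\sigma_{(i)}^2,\qquad \Psi(J)=2\sigma^2H(J)+\sum_{i\in J}\sigma_{(i)}^2\log\frac{e\rho\sigma^2}{\sigma_{(i)}^2}.$$

In our main example, each lag is a group and the scalar covariates form $m$ groups of $b_0$ covariates. There are thus $G=m+p$ groups. An *element* has one of two meanings:

- **(i)** a single Fourier coefficient, in which case we put $b=b_0S$ and $\varsigma^2=\sigma^2$;
- **(ii)** a whole coefficient function, in which case we put $b=b_0$ and $\varsigma^2=\operatorname{tr}\Sigma$.

For $g\le G$ and $g\le s\le gb$, let $\mathcal J(s,g)$ consist of the nonempty unions of at most $s$ elements from at most $g$ groups. Define
$$H(s,g)=g\log\frac{e^2G}{g}+s\log\frac{e^2gb}{s}.$$
A set with exactly $s'$ elements in $g'$ groups receives the code length $H(s',g')\le H(s,g)$. There are at most $\binom G{g'}\binom{g'b}{s'}\le e^{H(s',g')-s'-g'}$ such sets, so these lengths are admissible.

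### 2.3 Estimation via selection and sequential mixing

**Step 1.** The pilot $(\tilde J,\tilde\theta)$ minimizes $\|y-X\theta\|^2+8\Psi(J)$ over $J\in\mathcal J$ and $\theta$ supported on $J$.

**Step 2.** Fix $a\in(0,1)$ and draw an independent $\zeta\sim N(0,I_Q)$. Perturb the pilot to
$$\theta^*=\tilde\theta+\sqrt v\,\zeta,\qquad v=\frac{24\sigma^2}{a^2N\kappa^2}.$$

**Step 3.** Draw independent standard Brownian bridges $\mathfrak B_t$ in $\mathbb R^S$. For $u\in(t-1,t]$, put $X_u=X_t$ and
$$\mathcal Y(u)=\sum_{j=1}^{t-1}y_j+(u-t+1)y_t+\Sigma^{1/2}\mathfrak B_t(u-t+1).$$
For each $J\in\mathcal J$, run ridge regression centered at $\theta^*_J$. With $\Lambda_J=\operatorname{diag}(\sigma_{(i)}^2/v)_{i\in J}$, its fitted value is
$$f_J(u)=X_{u,J}\Big(\Lambda_J+\int_0^uX_{w,J}'X_{w,J}\,dw\Big)^{-1}\Big(\Lambda_J\theta^*_J+\int_0^uX_{w,J}'\,d\mathcal Y(w)\Big).\tag{2}$$

**Step 4.** Form probability weights on $\mathcal J$,
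$$\pi_J(u)\propto\exp\Big\{-H(J)+\frac1{\sigma^2}\int_0^u\langle f_J,d\mathcal Y\rangle-\frac1{2\sigma^2}\int_0^u\|f_J\|^2\Big\},$$
and put $\hat\mu_t=\int_{t-1}^t\sum_J\pi_J(u)f_J(u)\,du$. The estimator $\hat\theta$ is any minimizer of $\sum_t\|\hat\mu_t-X_t\theta\|^2$.

The Itô integral in Step 4 is affine in the center. It is therefore defined for all deterministic centers at once, and is then evaluated at $\theta^*$. The pilot uses only the bounds $\sigma$ and $\sigma_k$, whereas Steps 3 and 4 require $\Sigma$.

Step 4 is a continuous-time progressive mixture (Catoni 2004; Juditsky et al. 2008), and its analysis is related to the identity of Duncan (1970). Step 2 borrows from Dziugaite and Roy (2018) the idea of randomizing a data-dependent prior.

## 3 Asymptotic Properties

We begin with two finite-sample bounds and then identify the asymptotic minimax risk. In the first two theorems, $\theta_0$ is supported on some $J_0\in\mathcal J$, and $\Psi_0=\Psi(J_0)$.

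**Theorem 3.1.** *Assume C1 and let $x>0$. Outside an event of probability at most $e^{-x}$, the following bounds hold on $\Omega$:*
$$\frac1N\|X(\tilde\theta-\theta_0)\|^2\le\frac{24\Psi_0+16\sigma^2x}{N},$$
$$\|\tilde\theta-\theta_0\|_1^2\le\big(|\tilde J|+|J_0|\big)\frac{24\Psi_0+16\sigma^2x}{N\kappa^2},\qquad\Psi(\tilde J)\le3\Psi_0+2\sigma^2x.$$

For a comparison with (1), let $\mathcal J$ contain all nonempty sets up to a given size $\bar s$. Take $H(J)=|J|\log(2Q)$, $\sigma_k=\sigma$ and $x=\log(2Q)$, and note that $Q\le PS$. With $s=|J_0|$ and $L_0=2\log(2Q)+\log(e\rho)$, the theorem gives
$$\frac1N\|X(\tilde\theta-\theta_0)\|^2\le\frac{32\sigma^2sL_0}{N},\qquad\|\tilde\theta-\theta_0\|_1\le\frac{13\sigma s}{\kappa}\sqrt{\frac{L_0}N},\qquad|\tilde J|\le4s.$$
The corresponding bounds of Chen et al. (2019) carry the factors $U/\kappa_1^2$, $\sqrt U/\kappa_1^2$ and $\phi_{\max}/\kappa_1^2$, where $\phi_{\max}$ is the largest eigenvalue of the Gram matrix. In this comparison we read $\kappa_1$ as a restricted eigenvalue in the sense of Bickel et al. (2009). Such a condition of order $\bar s$ gives the second requirement in $\Omega$ with $\kappa^2=\kappa_1^2/2$.

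The difference matters for curves. The squared norms of the $S$ columns of the first lag sum to at most $\sum_t\|Y_{t-1}\|_{L^2}^2$. When the curves have bounded average energy, $\kappa^2$ is therefore $O(1/S)$.

**Theorem 3.2.** *Assume C1 with $\Sigma$ known, and let $a\in(0,1)$ and $x>0$. Outside an event of probability at most $6e^{-x}$, we have on $\Omega$*
$$\frac1N\|X(\hat\theta-\theta_0)\|^2\le\frac{1+a}{(1-a)^2N}\Big\{(1+9a)\Psi_0+2T(J_0)\log\frac9a+\frac{27\sigma^2x}{a}\Big\}.$$

Neither estimator uses the size of $J_0$. The design constants are observable and may be chosen from the data. To do so, apply the theorems to all pairs $U=2^i\ge\kappa^2=2^j$, with $x$ replaced by $x+2\log(3+|i|)+2\log(3+|j|)$.

Now take $\mathcal J=\mathcal J(s,g)$ and define
$$\mathcal R_N=\inf_{\check\theta}\ \sup\ E\Big[\frac1N\|X(\check\theta-\theta_0)\|^2\,1_\Omega\Big],\qquad\Psi^*=2\sigma^2H(s,g)+s\varsigma^2\log\rho .$$
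The infimum is over possibly randomized functions of the vectors $y_t$ and $z_t$. The supremum is over all $\theta_0$ supported on a member of $\mathcal J(s,g)$, and all initial values and adapted covariates for which C1 holds. All dimensions other than $p$ may depend on $N$, as may $U$ and $\kappa$.

**Condition C2.**

- (a) The lag order $p$ is fixed. The matrix $\Sigma$ is diagonal, with entries $\sigma_k^2$ at frequency $k$, for a fixed sequence $\sigma=\sigma_0\ge\sigma_1\ge\dots>0$.
- (b) We have $g\le\min(s,m)$, $g\to\infty$, $gb_0/s\to\infty$ and $\Psi^*+\log S=o(N)$.
- (c) We have $U\ge2\sigma^2$ and $\kappa^2\le\sigma_{k_N}^2/20$.
- (d) In case (i), $s\log S=o(\Psi^*)$. In case (ii), $\sum_{k\ge0}\sigma_k^2\log(e\sigma^2/\sigma_k^2)<\infty$.

Part (c) ensures that lag columns made of pure noise are compatible with $\Omega$.

**Theorem 3.3.** *Under C1 and C2,*
$$\mathcal R_N=(1+o(1))\,\frac{2\sigma^2H(s,g)+s\varsigma^2\log(U/\kappa^2)}{N}.$$
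*The lower bound holds for a single randomized feedback rule that is known to the statistician and does not depend on $\theta_0$. If also $s\log s=o(\Psi^*)$, the rule can be chosen with $|z_{t\ell}|\le\sqrt U$.*

The first term is the cost of finding the support. The second has no counterpart for deterministic designs, and it dominates when $\log\rho$ is large compared with $H(s,g)/s$. For function-valued elements, the first term depends on the largest eigenvalue of $\Sigma$ and the second on its trace.

## 4 Conclusion

For covariates that may react to the past, the condition number in the pFAR oracle inequality can be reduced to an additive logarithm. Under Condition C2 it cannot be reduced further, even in its constant.

The optimality statement concerns in-sample prediction. The least favorable covariates are nonstationary and use feedback, so we do not claim that the logarithm is needed for strictly exogenous covariates. The upper bounds are not claims about the sparse group LASSO. Zhang et al. (2014) give complexity-theoretic evidence that efficient sparse estimators must depend polynomially on the restricted eigenvalue.

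## SUPPLEMENTARY MATERIAL

### A.1 Preliminaries

Put $\mu(u)=X_u\theta_0$ and $W(u)=\mathcal Y(u)-\int_0^u\mu$. For $u\in[t-1,t)$, let $\mathcal G_u$ be generated by $\mathcal F_{t-1}$ and the path of $W$ up to $u$. A Gaussian endpoint joined by an independent bridge is a Brownian path. Hence, by C1, $W$ is a $(\mathcal G_u)$-Brownian motion with covariance $\Sigma$. Integrals without limits run over $[0,N]$.

Let $\delta$ be progressively measurable with $\int\|\delta\|^2<\infty$ almost surely. The quadratic variation of $\int\langle\delta,dW\rangle$ is at most $\sigma^2\int\|\delta\|^2$. The exponential supermartingale with parameter $a/\sigma^2$ therefore gives, for any $a>0$ and with probability at least $1-e^{-x}$,
$$2\int\langle\delta,dW\rangle\le a\int\|\delta\|^2+\frac{2\sigma^2x}a.\tag{3}$$

The next lemma is a continuous-time version of the recursion of Lai and Wei (1982).

**Lemma A.1.** *Let $A$ be a fixed set of coordinates, let $\Lambda=\operatorname{diag}(\lambda_i)_{i\in A}$ be fixed and positive, and let $\xi$ be $\mathcal G_0$-measurable. Put*
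$$V(u)=\Lambda+\int_0^uX_{w,A}'X_{w,A}\,dw,\qquad M(u)=\Lambda\xi+\int_0^uX_{w,A}'\,dW(w),$$
*and let $F=M'V^{-1}M$ and $\delta=X_{u,A}V^{-1}M$. Then on $\Omega$,*
$$F(N)+\int\|\delta\|^2\le\xi'\Lambda\xi+2\int\langle\delta,dW\rangle+\sum_{i\in A}\sigma_{(i)}^2\log\Big(1+\frac{NU}{\lambda_i}\Big).$$

*Proof.* Itô's formula gives
$$dF=2\langle\delta,dW\rangle-\|\delta\|^2du+\operatorname{tr}\big(X_{u,A}V^{-1}X_{u,A}'\Sigma\big)du.$$
The matrices $V$ and $X_{u,A}V^{-1}X_{u,A}'$ are block diagonal by frequency. Writing $V_k$ for the blocks of $V$, the trace is at most $\sum_k\sigma_k^2\frac d{du}\log\det V_k$. Integrate, and bound each determinant at time $N$ by the product of its diagonal entries. ∎

### A.2 Proof of Theorem 3.1

Here the bridges serve only as a device of proof. For $J\in\mathcal J$, apply Lemma A.1 with $A=J\cup J_0$, $\Lambda=N\kappa^2I$ and $\xi=0$. Apply (3) with $a=1$ at level $x+H(J)$, and take a union bound. Since $1+\rho\le e\rho$, outside an event of probability $e^{-x}$ we have on $\Omega$, for all $J$,
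$$e'X_A(X_A'X_A+N\kappa^2I)^{-1}X_A'e\le\Psi(J)+\Psi_0+2\sigma^2x.$$

On $\Omega$ we also have $X_A'X_A\succeq\frac12(X_A'X_A+N\kappa^2I)$. The squared norm of the projection of $e$ on the columns of $X_A$ is thus at most twice the right side above. For $\Delta=\tilde\theta-\theta_0$, it follows that
$$2\langle e,X\Delta\rangle\le\tfrac12\|X\Delta\|^2+4\{\Psi(\tilde J)+\Psi_0+2\sigma^2x\}.$$

The definition of the pilot gives $\|X\Delta\|^2+8\Psi(\tilde J)\le2\langle e,X\Delta\rangle+8\Psi_0$. Hence
$$\tfrac12\|X\Delta\|^2+4\Psi(\tilde J)\le12\Psi_0+8\sigma^2x.$$
This proves the first and third bounds. The second follows from $N\kappa^2\|\Delta\|^2\le\|X\Delta\|^2$ and the Cauchy–Schwarz inequality. ∎

### A.3 Proof of Theorem 3.2

Write $\delta_J=f_J-\mu$ and $\bar\delta=\sum_J\pi_J\delta_J$. The vector $X\hat\theta$ is the projection of $\hat\mu$ on a subspace that contains $X\theta_0$. By Jensen's inequality,
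$$\|X(\hat\theta-\theta_0)\|^2\le\int\|\bar\delta\|^2 .$$

*An ideal center.* Let $P^\circ$ be the law under which the center is $\theta^*=\theta_0+\sqrt v\zeta$. This center is independent of the data, so we may include it in $\mathcal G_0$. The weights $\pi_J$ are the normalized summands of
$$Z(u)=\sum_J\exp\Big\{-H(J)+\frac1{\sigma^2}\int_0^u\langle\delta_J,dW\rangle-\frac1{2\sigma^2}\int_0^u\|\delta_J\|^2\Big\}.$$
By Itô's formula,
$$d\log Z=\frac{\langle\bar\delta,dW\rangle}{\sigma^2}-\frac1{2\sigma^4}\Big\{\sum_J\pi_J\,\delta_J'(\sigma^2I-\Sigma)\delta_J+\bar\delta'\Sigma\bar\delta\Big\}du.$$
Since $\sigma^2I-\Sigma\succeq0$, the expression in braces is at least $\sigma^2\|\bar\delta\|^2$. Also $Z(0)\le1$, and $Z(N)$ is at least its summand for $J_0$. Therefore
$$\int\|\bar\delta\|^2\le2\sigma^2H(J_0)+\int\|\delta_{J_0}\|^2+2\int\langle\bar\delta,dW\rangle-2\int\langle\delta_{J_0},dW\rangle.\tag{4}$$

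By (2), $\delta_{J_0}$ is the process $\delta$ of Lemma A.1 with $A=J_0$, $\Lambda=\Lambda_{J_0}$ and $\xi=\sqrt v\zeta_{J_0}$. Here $\xi'\Lambda\xi=\sum_{i\in J_0}\sigma_{(i)}^2\zeta_i^2$.

Laurent and Massart (2000, Lemma 1) show that, for weights $c_i\ge0$, the sum $\sum c_i(\zeta_i^2-1)$ exceeds $2\|c\|\sqrt{x'}+2\|c\|_\infty x'$ with probability at most $e^{-x'}$. Thus $\xi'\Lambda\xi\le2T(J_0)+3\sigma^2x'$ except with that probability. The logarithmic term in Lemma A.1 equals
$$\sum_{i\in J_0}\sigma_{(i)}^2\log\Big(1+\frac{24\rho\sigma^2}{a^2\sigma_{(i)}^2}\Big)\le\Psi_0-2\sigma^2H(J_0)+T(J_0)\log\frac{25}{ea^2}.$$

Apply (3) at level $x'$ to $\bar\delta$, $\delta_{J_0}$ and $-\delta_{J_0}$. Combine these bounds with (4) and Lemma A.1, and use $25e<81$. Outside an event of $P^\circ$-probability $4e^{-x'}$, we obtain on $\Omega$
$$\int\|\bar\delta\|^2\le\frac{1+a}{(1-a)^2}\Big\{\Psi_0+2T(J_0)\log\frac9a+\frac{9\sigma^2x'}a\Big\}.\tag{5}$$

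*The actual center.* Put $b_*=a^2(\Psi_0/\sigma^2+x)$. By Theorem 3.1, $\|\tilde\theta-\theta_0\|^2/v\le b_*$ on $\Omega$, except with probability $e^{-x}$.

The data and bridges have the same law under $P$ and $P^\circ$. Given them, the center is $N(\tilde\theta,vI)$ under $P$ and $N(\theta_0,vI)$ under $P^\circ$. So under $P$ the variable $\log(dP/dP^\circ)$ is conditionally $N(b'/2,b')$, where $b'=\|\tilde\theta-\theta_0\|^2/v$. When $b'\le b_*$, it exceeds $b_*+x$ with conditional probability at most $e^{-x}$.

Take $x'=b_*+2x$. The $P$-probability that $\Omega$ holds and (5) fails is at most
$$2e^{-x}+e^{b_*+x}\cdot4e^{-x'}=6e^{-x}.$$
Finally, $9\sigma^2x'/a\le9a\Psi_0+27\sigma^2x/a$. ∎

### A.4 A feedback rule that conceals the active model

Covariates steered by past errors appear in Lai and Wei (1982) and Lattimore (2023). The rule below steers $K$ competing models, called colors, so that all of them have exactly the same predictive law.

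**Lemma A.2.** *Fix integers $r>q\ge1$ and $K,n\ge1$, and numbers $h\in(0,1]$ and $B>0$. Let $\Theta\in\mathbb R^{r\times q}$ have independent Gaussian entries with unit variance and known mean matrix $M_0$. Let $C$ be independent of $\Theta$ and uniform on $\{1,\dots,K\}$. At time $t\le n$, vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^r$ are chosen, and one observes*
$$o_t=\mu_t+\epsilon_t,\qquad\mu_t=\Theta'x_{t,C},$$
*where $\epsilon_t\sim N(0,I_q)$ is fresh noise. There is a rule, using only past observations and independent random signs, with the following properties.*

1. *We have $\|x_{t,c}\|^2\le B$ and $\mu_t\sim N(0,h_tI_q)$, where the $h_t$ are deterministic and*
$$\min\Big\{\frac{nh}2,\ (r-q)\log\frac{nB}{4r}\Big\}\le\sum_th_t\le2r\log(1+nB).$$
2. *If $\mathcal D$ denotes all observations and signs, then for every $t$ and $l$,*
$$E\operatorname{Var}(\mu_{tl}\mid\mathcal D)\ge(1-h-1/K)\,h_t.$$

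*Proof.* Put $\varphi_0=1$, $h_t=\min(h,B/\varphi_{t-1})$ and $\varphi_t=\varphi_{t-1}(1+h_t)^{1/(r-q)}$. For each color, define
$$V_{t,c}=I+\sum_{j\le t}x_{j,c}x_{j,c}',\qquad M_{t,c}=V_{t,c}^{-1}\Big(M_0+\sum_{j\le t}x_{j,c}o_j'\Big).$$
Consider the span of eigenvectors for the $q+1$ smallest eigenvalues of $V_{t-1,c}$. It contains a nonzero vector orthogonal to the $q$ columns of $M_{t-1,c}$. Choose one by a fixed measurable rule, rescale it, and multiply it by a fresh symmetric sign, to obtain $x_{t,c}$ with
$$M_{t-1,c}'x_{t,c}=0,\qquad x_{t,c}'V_{t-1,c}^{-1}x_{t,c}=h_t.\tag{6}$$

Then $\det V_{t,c}=\prod_{j\le t}(1+h_j)=\varphi_t^{r-q}$. All eigenvalues of $V_{t,c}$ are at least one, so its $(q+1)$th smallest eigenvalue is at most $\varphi_t$. Hence $\|x_{t,c}\|^2\le h_t\varphi_{t-1}\le B$. It follows that $\sum h_t\le2\log\det V_{n,c}\le2r\log(1+nB)$.

If $h_t=h$ for at least $n/2$ values of $t$, then $\sum h_t\ge nh/2$. Otherwise $h_t=B/\varphi_{t-1}$ for at least $n/2$ values. For each of these,
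$$\varphi_t-\varphi_{t-1}\ge\varphi_{t-1}\frac{\log(1+h_t)}{r}\ge\frac B{2r}.$$
In that case $\sum h_t\ge(r-q)\log\varphi_n\ge(r-q)\log\{nB/(4r)\}$.

Given $C=c$, all signs and the past observations, the columns of $\Theta$ are independent Gaussian vectors. Their means are the columns of $M_{t-1,c}$, and their covariance is $V_{t-1,c}^{-1}$. By (6), the conditional laws of $\mu_t$ and $o_t$ are $N(0,h_tI)$ and $N(0,(1+h_t)I)$. This completes property 1. It also shows that $C$, the signs and $o=(o_t)$ are mutually independent.

Consequently,
$$E(\mu_t\mid\mathcal D)=\frac1K\sum_cM_{n,c}'x_{t,c}.$$
Given $o$, the $K$ summands are independent and identically distributed. By Jensen's inequality, each coordinate of a summand has second moment at most $h_t$. The rank-one update formula and (6) give
$$M_{n,c}'x_{t,c}=\frac{h_t}{1+h_t}o_t+\sum_{j>t}\frac{x_{j,c}'V_{j-1,c}^{-1}x_{t,c}}{1+h_j}\,o_j .$$
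Given $o$, each term with $j>t$ has mean zero, because of the fresh sign in $x_{j,c}$. Therefore
$$E\big[\{E(\mu_{tl}\mid\mathcal D)\}^2\big]\le\frac{h_t^2}{1+h_t}+\frac{h_t}K.$$
Subtracting this from $E\mu_{tl}^2=h_t$ proves property 2. ∎

### A.5 Proof of Theorem 3.3

**Upper bound.** By C2(b), $s=o(\Psi^*)$. Uniformly in $J_0$, we have $T(J_0)=O(s)$ and $\Psi(J_0)\le\Psi^*+O(s)$. In case (i), this holds because $w\mapsto w\log(e\rho\sigma^2/w)$ increases on $(0,\sigma^2]$. In case (ii), it follows from C2(d). Integrating Theorem 3.2 over $x$ and letting $a\to0$ slowly gives $N\mathcal R_N\le(1+o(1))\Psi^*$.

**Lower bound.** Fix $\eta\in(0,1/4)$, and put $h=\eta$ and $K=\lceil1/\eta\rceil$. Order the Fourier coordinates by frequency, so that $\Sigma_{11}=\sigma^2$. In case (i), put $q=1$. In case (ii), choose $q\le S$, bounded in $N$, such that $\sum_{l\le q}\Sigma_{ll}\ge(1-\eta)\varsigma^2$. Fix an integer $r$ with $r\ge q/\eta$ for all $N$. Constants below may depend on $\eta$.

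*Step 1: bins and teams.* Reserve $g_1=\lceil\eta g\rceil$ groups of covariates. From the other groups, form $g_2=g-g_1$ disjoint bins of $\lfloor m/g\rfloor$ groups each. Inside the reserved groups, form $s-g_2$ disjoint bins of $\lfloor g_1b_0/s\rfloor$ covariates each. A choice of one covariate per bin uses $s$ covariates in at most $g$ groups. All bin sizes tend to infinity.

Discard fewer than $r$ of the smallest bins, and divide the rest into teams of $r$ bins. In bin $i$, label $KD_i$ covariates as $(i,c,j)$, with $c\le K$ and $j\le D_i$, where $D_i$ is as large as possible. For team $\nu$, put $L_\nu=\sum_{i\in\nu}\log D_i$. Then $\min_\nu L_\nu\to\infty$.

Since $b_0\ge gb_0/s$, the logarithms of the original bin sizes sum to at least $g_2\log(m/g)+s\log(gb_0/s)-O(s)$. Together with C2, this gives
$$(1-\eta)H(s,g)-o(\Psi^*)\le\sum_\nu L_\nu=O(\Psi^*).\tag{7}$$

Call team $\nu$ *live* if $\rho\ge L_\nu^4$. For a live team, put
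$$\omega_\nu=N\kappa^2(9+L_\nu^2),\qquad\chi_\nu^2=\frac1{N\kappa^2L_\nu^3}.$$
For any other team, put $\omega_\nu=9N\kappa^2$ and $\chi_\nu=0$.

*Step 2: the prior.* Set all $\beta_j=0$. Independently, draw a uniform color $C_\nu$ for each team, a uniform index $I_i\le D_i$ for each bin, and standard normal variables $\zeta_{il}$. In bin $i$ of team $\nu$, only covariate $(i,C_\nu,I_i)$ is active. Its Fourier coefficients vanish for $l>q$, and for $l\le q$ they are
$$\theta_{il}=\alpha_i1\{l=1\}+\chi_\nu\Sigma_{ll}^{1/2}\zeta_{il},\qquad\alpha_i^2=\frac{2(1-\eta)\sigma^2\log D_i}{\omega_\nu}.$$
Every draw is supported on a member of $\mathcal J(s,g)$. Placing one spike in each bin is a classical device; see Su and Candès (2016).

*Step 3: the covariates.* Put $n=\lfloor N/4\rfloor$. Consider an $n\times d$ matrix with independent symmetric entries $\pm n^{-1/2}$. On a fixed set of $j$ columns, it preserves all squared norms within factors $1\pm\delta$, except with probability $2(c_1/\delta)^je^{-c_2\delta^2n}$, where $c_1,c_2$ are absolute constants (Baraniuk et al. 2008, Lemma 5.1).

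Because $H(s,g)=o(N)$, a union bound yields such a matrix, with $\delta\to0$, that has this property on every union of two sets of at most $s$ covariates in at most $g$ groups. Fix it, and denote its columns by $w_\ell$.

Let the initial curves be pure noise. Use four consecutive phases of length $n$. In each phase, covariate values not specified below are zero, as are those at any leftover times.

- Phase 1: all covariates are zero.
- Phase 2: covariate $\ell$ follows the column $3\sqrt N\kappa\,w_\ell$.
- Phase 3: in each live team, covariate $(i,c,j)$ follows $\sqrt N\kappa L_\nu w_{(i,1,j)}$, whatever its color $c$.
- Phase 4: time is divided into equal slots, one per team, of length $n_1\asymp N/s$. In the slot of a live team, covariate $(i,c,j)$ equals the $i$th entry of $x_{t,c}/\chi_\nu$, whatever its index $j$.

The vectors $x_{t,c}$ come from Lemma A.2 with horizon $n_1$ and $B=\chi_\nu^2NU/(4n_1)$. The lemma applies with $o_{tl}=y_{tl}/\Sigma_{ll}^{1/2}$ and $\Theta_{il}=\theta_{il}/(\chi_\nu\Sigma_{ll}^{1/2})$. The resulting rule does not use the realized parameter.

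Write $\mu=X\theta_0$. Property 1 of Lemma A.2, the near-isometry and (7) give
$$E\|\mu\|^4=O(\Psi^{*2}).\tag{8}$$

*Step 4: the event $\Omega$ has probability tending to one.* For large $N$, a covariate column has squared norm at most
$$9N\kappa^2+NU/\min_\nu L_\nu^2+NU/4\le NU.$$

By (8), the signal has squared norm $o_P(N)$. It is confined to the first $q$ Fourier coordinates, whose variances are bounded away from zero. For pure noise, each standardized entry of a lag Gram matrix deviates from its mean by a fixed amount with probability $O(e^{-cN})$. This follows from Bernstein's inequality after splitting the sum into two sums of independent terms. Since $p$ is fixed and $\log S=o(N)$, two conclusions follow:

- with probability tending to one, every lag column has squared norm at most $2N\sigma^2\le NU$;
- in each of Phases 1 and 2, the lag Gram matrix at frequency $k$ is $n\sigma_k^2(I+o_P(1))$, uniformly in $k$.

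Split a vector $v$ from the definition of $\Omega$ into its lag part $v_\beta$ and its covariate part $v_\gamma$. Let $X^{(1)}$ and $X^{(2)}$ denote the rows of the first two phases. With probability tending to one, for all such $v$,
$$\|Xv\|^2\ge\|X^{(1)}v_\beta\|^2\ge2N\kappa^2\|v_\beta\|^2,\qquad\|X^{(2)}v_\beta\|^2\le2\|X^{(1)}v_\beta\|^2,$$
where we used C2(c). Hence
$$8N\kappa^2\|v_\gamma\|^2\le\|X^{(2)}v_\gamma\|^2\le2\|X^{(2)}v\|^2+4\|X^{(1)}v_\beta\|^2\le4\|Xv\|^2.$$
Together these give $\|Xv\|^2\ge N\kappa^2\|v\|^2$, so $P(\Omega)\to1$.

The event $\Omega$ is determined by the data, and $E\|\mu\|^21_{\Omega^c}=o(\Psi^*)$ by (8). Writing $\operatorname{Var}$ for the trace of a covariance matrix, we conclude that
$$N\mathcal R_N\ge E\operatorname{Var}(\mu\mid\text{data})-o(\Psi^*).\tag{9}$$
This variance is a sum over time. We bound its parts separately, using the fact that further conditioning reduces expected variance.

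*Step 5: the cost of Phases 2 and 3.* Reveal all colors, all $\zeta_{il}$ and all signs. Phase 4 then carries no information about the indices. Let $I'$ be a conditionally independent posterior copy of $I$. A variance is half the expected squared distance between two independent copies. By the near-isometry, these two phases therefore contribute at least
$$(1-\delta)\sum_\nu\sum_{i\in\nu}E\big[\omega_\nu\theta_{i1}^21\{I_i'\ne I_i\}\big].$$

Given also the other indices, identifying $I_i$ is a choice among $D_i$ Gaussian shifts. Their common squared standardized length is
$$\omega_\nu\sum_{l\le q}\theta_{il}^2/\Sigma_{ll}=\{2(1-\eta)+o_P(1)\}\log D_i .$$
Under the true shift, its likelihood ratio against no shift exceeds $D_i^{1-\eta/2}$ with probability $o(1)$. On the complementary event, a change of measure bounds the average probability of a correct guess by $D_i^{-\eta/2}$.

Thus $P(I_i'=I_i)\to0$ uniformly in $i$. Also $\theta_{i1}^2/\alpha_i^2\to1$ in probability, uniformly in $i$. By (7), the two phases contribute at least
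$$2(1-\eta)^2\sigma^2H(s,g)-o(\Psi^*).\tag{10}$$

*Step 6: the cost of Phase 4.* Fix a live team $\nu$. Condition on all indices, and on the parameters and slot data of all other teams. Let $\mu^\nu$ be the signal in the slot of team $\nu$. The remaining relevant data are the observations and signs $\mathcal D$ of that slot, and the observations $\mathcal E$ of Phases 2 and 3.

Subtract from $\mathcal E$ the contributions of the other teams, and the contribution of the $\alpha_i$ in Phase 3. The latter is known, because the Phase 3 columns do not depend on the color. What remains is a Gaussian shift whose expected squared standardized length is at most
$$(1+\delta)\Big\{\frac{9N\kappa^2}{\sigma^2}\sum_{i\in\nu}\alpha_i^2+rq\,\omega_\nu\chi_\nu^2\Big\}=O(1/L_\nu).$$
The mutual information between $\mathcal E$ and the team's parameters is therefore $O(1/L_\nu)$. Given those parameters, $\mathcal E$ is independent of $(\mathcal D,\mu^\nu)$. Hence the conditional mutual information between $\mu^\nu$ and $\mathcal E$ given $\mathcal D$ is also $O(1/L_\nu)$.

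Let $\Delta_{\rm TV}$ be the total variation distance between the laws of $\mu^\nu$ given $(\mathcal D,\mathcal E)$ and given $\mathcal D$. Pinsker's inequality gives $E\Delta_{\rm TV}^2=O(1/L_\nu)$. Two applications of the Cauchy–Schwarz inequality give
$$E\big\|E(\mu^\nu\mid\mathcal D,\mathcal E)-E(\mu^\nu\mid\mathcal D)\big\|^2\le4\big(E\Delta_{\rm TV}^2\big)^{1/2}\big(E\|\mu^\nu\|^4\big)^{1/2}.$$
The coordinates of $\mu^\nu$ are centered Gaussian variables, so $E\|\mu^\nu\|^4\le3(E\|\mu^\nu\|^2)^2$. The right side is thus $o(E\|\mu^\nu\|^2)$, uniformly in $\nu$. By property 2 of Lemma A.2,
$$E\operatorname{Var}(\mu^\nu\mid\mathcal D,\mathcal E)\ge(1-2\eta-o(1))(1-\eta)\,\varsigma^2\sum_th_t .$$

We have $n_1B=\rho/(4L_\nu^3)$, and $\log\rho=o(n_1)$ by C2(b). Property 1 of the lemma then gives
$$\sum_th_t\ge(r-q)\log\rho-O(\log L_\nu).$$
For a team that is not live, $\log\rho<4\log L_\nu$, so the same inequality holds with zero on the left. There are $(1-o(1))s/r$ teams, and $\sum_\nu\log L_\nu=o(\Psi^*)$ by (7). Phase 4 therefore contributes at least
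$$(1-2\eta)(1-\eta)^2s\varsigma^2\log\rho-o(\Psi^*).\tag{11}$$
Insert (10) and (11) into (9), and let $\eta\to0$ slowly. This proves the lower bound.

*Bounded covariates.* For large $N$, the covariates in Phases 2 and 3 are bounded by $\sqrt U$. This follows from $U\ge40\kappa^2$ and, for live teams, $\rho\ge L_\nu^4$. Taking $B=\chi_\nu^2U$ in Phase 4 bounds the covariates there by $\sqrt U$ as well. This choice divides $n_1B$ by a factor of order $s$, and so lowers (11) by $O(s\log s)$. The loss is $o(\Psi^*)$ under the additional assumption. ∎

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011), "Improved Algorithms for Linear Stochastic Bandits," *Advances in Neural Information Processing Systems*, 24.

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2012), "Online-to-Confidence-Set Conversions and Application to Sparse Stochastic Bandits," *Proceedings of AISTATS*.

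Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008), "A Simple Proof of the Restricted Isometry Property for Random Matrices," *Constructive Approximation*, 28, 253–263.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009), "Simultaneous Analysis of Lasso and Dantzig Selector," *The Annals of Statistics*, 37, 1705–1732.

Birgé, L., and Massart, P. (2001), "Gaussian Model Selection," *Journal of the European Mathematical Society*, 3, 203–268.

Bosq, D. (2000), *Linear Processes in Function Spaces*, New York: Springer.

Cai, T. T., Zhang, A. R., and Zhou, Y. (2022), "Sparse Group Lasso: Optimal Sample Complexity, Convergence Rate, and Statistical Inference," *IEEE Transactions on Information Theory*, 68.

Catoni, O. (2004), *Statistical Learning Theory and Stochastic Optimization*, Berlin: Springer.

Chen, Y., Koch, T., and Xu, X. (2019), "Regularized Partially Functional Autoregressive Model with Application to High-Resolution Natural Gas Forecasting in Germany," ZIB Report 19-34.

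Duncan, T. E. (1970), "On the Calculation of Mutual Information," *SIAM Journal on Applied Mathematics*, 19, 215–220.

Dziugaite, G. K., and Roy, D. M. (2018), "Data-Dependent PAC-Bayes Priors via Differential Privacy," *Advances in Neural Information Processing Systems*, 31.

Fang, Q., Guo, S., and Qiao, X. (2022), "Finite Sample Theory for High-Dimensional Functional/Scalar Time Series with Applications," *Electronic Journal of Statistics*, 16.

Gerchinovitz, S. (2013), "Sparsity Regret Bounds for Individual Sequences in Online Linear Regression," *Journal of Machine Learning Research*, 14, 729–769.

Guo, S., and Qiao, X. (2023), "On Consistency and Sparsity for High-Dimensional Functional Time Series with Application to Autoregressions," *Bernoulli*, 29.

Guo, Y., Ghosh, S., Weng, H., and Maleki, A. (2024), "A Note on the Minimax Risk of Sparse Linear Regression," arXiv:2405.05344.

Juditsky, A., Rigollet, P., and Tsybakov, A. B. (2008), "Learning by Mirror Averaging," *The Annals of Statistics*, 36, 2183–2206.

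Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. (2021), "Near-Optimal Inference in Adaptive Linear Regression," arXiv:2107.02266, revised version.

Lai, T. L., and Wei, C. Z. (1982), "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *The Annals of Statistics*, 10, 154–166.

Lattimore, T. (2023), "A Lower Bound for Linear and Kernel Regression with Adaptive Covariates," *Proceedings of COLT*.

Laurent, B., and Massart, P. (2000), "Adaptive Estimation of a Quadratic Functional by Model Selection," *The Annals of Statistics*, 28, 1302–1338.

Li, Z., Zhang, Y., and Yin, J. (2023), "Sharp Minimax Optimality of LASSO and SLOPE under Double Sparsity Assumption," arXiv:2308.09548.

Liu, X., Xiao, H., and Chen, R. (2016), "Convolutional Autoregressive Models for Functional Time Series," *Journal of Econometrics*, 194, 263–282.

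Mas, A., and Roche, A. (2026), "Minimax Prediction in the Functional Autoregressive Model," arXiv:2607.04823.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011), "Minimax Rates of Estimation for High-Dimensional Linear Regression over $\ell_q$-Balls," *IEEE Transactions on Information Theory*, 57, 6976–6994.

Su, W., and Candès, E. (2016), "SLOPE Is Adaptive to Unknown Sparsity and Asymptotically Minimax," *The Annals of Statistics*, 44, 1038–1068.

Wang, D., Zhao, Z., Yu, Y., and Willett, R. (2022), "Functional Linear Regression with Mixed Predictors," *Journal of Machine Learning Research*, 23.

Xu, X., Chen, Y., Zhang, G., and Koch, T. (2022), "Modeling Functional Time Series and Mixed-Type Predictors with Partially Functional Autoregressions," *Journal of Business & Economic Statistics*, 42, 349–366.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014), "Lower Bounds on the Performance of Polynomial-Time Algorithms for Sparse Linear Regression," *Proceedings of COLT*.
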